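# PDHG Finds the Densest Optimal Solution of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient method (PDHG) projects onto the nonnegative orthant at every step, and its solutions to linear programs (LPs) are believed to be sparser than those of interior point methods. We show that this advantage disappears in the limit. For every solvable LP, every starting point with nonzero reduced costs, and all but countably many fixed step sizes, PDHG converges to a strictly complementary solution. The same holds with averaging restarts or Halpern restarts of bounded length, even when they are chosen adaptively. The limit thus has the largest possible support, and the spiral-based crossover of Liu and Lu needs the largest possible number of pushes. The main tool is that all these methods converge in *relative* error in every coordinate, which also extends a recent finite identification theorem from plain PDHG to its restarted variants. Reflection is an exception. We construct an LP on which restarted reflected Halpern PDHG, for an open set of starting points and step sizes, changes its support infinitely often and converges to a vertex that is not strictly complementary.

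## 1 Introduction

Linear programming (LP) models often have many optimal solutions, and the algorithm decides which one the user receives. Simplex methods return a vertex. Interior point methods (IPMs) approach a strictly complementary solution (Güler and Ye, 1993), whose support contains the support of every optimal solution. A crossover procedure must then push this point to a vertex.

Much less is known about the solution selected by PDHG (Chambolle and Pock, 2011), the base algorithm of the solver PDLP (Applegate et al., 2021). Liu and Lu (2024) showed that its trajectory is a sequence of spirals, and built a crossover from the spiral rays. In discussing the input to this crossover, they remark that PDLP tends to give far sparser solutions than IPMs, and they attribute this to the projection. Lu and Yang (2023) likewise regard a strictly complementary limit as rare. We ask:

> *Does the projection make the limit of PDHG any sparser than an IPM solution?*

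Our first contribution is to show that, generically, it does not (Theorem 6). The LP is arbitrary and the algorithm is unmodified. We only impose a mild condition on the starting point and exclude countably many step sizes. The reason is the spiral itself: a rotating trajectory overshoots its center, so it cannot approach a degenerate bound from one side.

Our second contribution makes this reason precise in the presence of restarts. We prove that the error in each coordinate decays linearly relative to the limiting size of that same coordinate (Theorem 3). In particular, restarted PDHG and restarted Halpern PDHG change their basis only finitely often on every solvable LP.

Liu, Lu and Ge (2027) recently proved the last property for plain PDHG. They suggested that their argument might extend to restarted Halpern PDHG and to its reflected variant. Theorem 3 gives the first extension. Our third contribution is a counterexample to the second, with a fixed restart period (Theorem 9).

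**Organization of the paper.** Section 1.1 discusses earlier work. Section 2 presents relative convergence and strict complementarity. Section 3 counts the crossover pushes. Section 4 describes how sparse limits can still arise. The longer proofs are in the appendices.

**Notations.** We write $A_i$ for a column of $A$, $A_J$ and $x_J$ for restrictions to an index set $J$, and $z=(x,y)$. The vector of reduced costs is $s=c-A^\top y$. Iterates carry a superscript $(k)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|z\|_M^2=z^\top Mz$.

### 1.1 Related Work

**Identification.** Lu and Yang (2023) bounded the time that PDHG needs to identify the indices at which its limit is strictly complementary. This partial identification was extended to restarted Halpern PDHG by Lu and Yang (2024), and to other primal-dual methods by Díaz et al. (2026).

The closest work is Liu, Lu and Ge (2027, Theorem 3). For PDHG without restarts, they show that $x_i$ and $s_i$ vanish after finitely many steps at each remaining index. They do not address whether such indices occur. Their proof shows that certain generating functions with nonnegative coefficients have no finite radius of convergence, in the manner of Pringsheim's theorem. Our Lemma 12 uses the same positivity principle. Adaptive restarts destroy the time-invariant recurrence behind the generating functions, so we replace the latter by weighted sums over paths. For plain PDHG, the qualitative part of Theorem 6 can also be obtained by combining their theorem with our Appendix B.

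**Strict complementarity.** Every solvable LP has a strictly complementary solution (Goldman and Tucker, 1956). For PDHG, a strictly complementary limit is automatic when the primal-dual solution is unique, as in the random model of Xiong (2025). We keep the data fixed and allow optimal faces of any dimension.

**Crossover.** The push framework is due to Megiddo (1991). Liu and Lu (2024) replace its pivots by randomized spiral rays and bound the number of pushes by $n$. We determine the exact number.

## 2 Strict Complementarity of PDHG for LP

Let $A\in\mathbb R^{m\times n}$ be nonzero, and consider
$$
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c\}. \tag{1}
$$
We assume that the optimal sets $X^*$ and $Y^*$ are nonempty. An optimal pair is *strictly complementary* if $x^*+s^*>0$. By complementary slackness, the support of such an $x^*$ contains the support of every point of $X^*$, and similarly for $s^*$.

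### 2.1 Preliminaries

For a step size $\eta\in(0,1/\|A\|)$, the PDHG operator $T(x,y)=(x^+,y^+)$ is
$$
x^+=\max\{x-\eta(c-A^\top y),\,0\},\qquad y^+=y+\eta\big(b-A(2x^+-x)\big).
$$
Following Liu and Lu (2024), an index is *non-basic* if $x_i=0$ and $s_i>0$, and the other indices form the *PDHG basis*. A *phase* is a stretch of iterations with the same basis. The following definition covers restarts.

**Definition 1 (Run with memory $K$).** Given a starting point $z^{(0)}$ with $x^{(0)}\ge0$, put $z^{(l)}=z^{(0)}$ for $l<0$. A *run with memory $K$* is a sequence
$$
u^{(k)}=\sum_{l=k-K}^{k-1}\pi_{kl}\,z^{(l)},\qquad z^{(k)}=T(u^{(k)}),\qquad k\ge1.
$$
For each $k$, the weights $\pi_{kl}$ are nonnegative fractions with denominators at most $K$, they sum to one, and $\pi_{k,k-1}>0$. They may depend on the iterates in any way.

Plain PDHG has $K=1$. The following two methods have memory $K$ if each epoch calls $T$ at most $K$ times.

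- *Restarted PDHG* (Applegate et al., 2023). At a restart, $u^{(k)}$ is the average of the preceding epoch. Otherwise $u^{(k)}=z^{(k-1)}$.
- *Restarted Halpern PDHG* (Lu and Yang, 2024). After $t$ steps of an epoch, $u^{(k)}=\frac{t}{t+1}z^{(k-1)}+\frac1{t+1}z^{(k-1-t)}$.

Both papers show that their adaptive restart rules give epochs of bounded length on every solvable LP.

### 2.2 Relative Convergence and the Last Phase

We begin with an example of the overshoot.

**Example 2 (PDHG passes a vertex).** Let $A=(1,1)$, $b=1$ and $c=0$. Run plain PDHG with $\eta=1/2$ from $x^{(0)}=(2,0)$ and $y^{(0)}=-1$.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_1$ | $2$ | $3/2$ | $1$ | $5/8$ | $7/16$ |
| $x_2$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $y$ | $-1$ | $-1$ | $-3/4$ | $-3/8$ | $0$ |

The first phase spirals around the optimal vertex $x=(1,0)$, $y=0$. It can continue only while $s_2=-y>0$, but $y$ rotates around zero. At $k=4$ the second variable enters the basis. From then on $x_1-x_2=7/16$ is conserved, and the limit is $x^*=(23/32,\,9/32)$.

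In general, many bounds interact, and a restart can interrupt the rotation at any time. The next theorem shows that neither effect lets a coordinate stay much larger than its limit.

**Theorem 3 (Relative convergence).** *Fix the LP, a memory $K$, a compact interval $\mathcal I\subset(0,1/\|A\|)$ and a bounded set of starting points. There are $k_*\ge 1$, $C>0$ and $\beta\in(0,1)$ with the following property. Every run with memory $K$ and step size in $\mathcal I$, started in this set, converges to an optimal pair $(x^*,y^*)$, and*
$$
|x_i^{(k)}-x_i^*|+|s_i^{(k)}-s_i^*|\ \le\ C\beta^k\,(x_i^*+s_i^*)\qquad\text{for all } i \text{ and all } k\ge k_*. \tag{2}
$$

The proof is given in Appendix A. The constants do not depend on the limit or on the restart decisions, and the right-hand side of (2) may be zero.

**Corollary 4 (Finite identification with restarts).** *After a number of steps that is uniform over the runs in Theorem 3, $x^{(k)}$ has the support of $x^*$, and the PDHG basis is $\{i:s_i^*=0\}$.*

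*Proof.* If $x_i^*>0$, then (2) gives $x_i^{(k)}>0$ once $C\beta^k<1$. If $x_i^*=s_i^*=0$, it gives $x_i^{(k)}=s_i^{(k)}=0$. If $s_i^*>0$, it gives $s_i^{(k)}>0$ and $x_i^{(k)}-\eta s_i^{(k)}<0$ after a uniform time. The projection then returns zero in coordinate $i$ from $K$ steps later onward. ∎

### 2.3 The Support of the Limit

By (2), a failure of strict complementarity forces some reduced cost to be exactly zero at step $k_*$. This is an algebraic coincidence, unless it is built into the starting point.

**Definition 5 (Admissible start).** A starting point is *admissible* if, for each $i$, either $s_i^{(0)}\ne0$, or $x^{(0)}=0$ and $A_i^\top b\neq0$.

If $A$ has no zero column, almost every $y^{(0)}$ gives an admissible start. The usual start $z^{(0)}=0$ is admissible whenever no column has $c_i=A_i^\top b=0$. This includes all assignment problems and all transportation problems with positive marginals, whatever their costs.

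Define the *margin* of a run by $\mu=\min_i(x_i^*+s_i^*)$.

**Theorem 6 (Strict complementarity).** *Fix the LP, a memory $K$ and a compact interval $\mathcal I\subset(0,1/\|A\|)$.*

*(a) For each admissible start, there are a finite set $\mathcal E\subset\mathcal I$ and constants $\kappa,d>0$ such that every run with memory $K$ and step size $\eta\in\mathcal I$ satisfies*
$$
\mu\ \ge\ \kappa\,\min\{1,\operatorname{dist}(\eta,\mathcal E)\}^{d}.
$$
*Consequently, outside one countable set of step sizes in $(0,1/\|A\|)$, every run of finite memory from this start converges to a strictly complementary solution.*

*(b) Suppose that $A$ has no zero column. Fix $x^{(0)}$, and draw $y^{(0)}$ from a bounded density with bounded support. For all but finitely many $\eta\in\mathcal I$, the probability that some run with memory $K$ has $\mu\le\varepsilon$ is $O(\varepsilon)$.*

*(c) Suppose that $A,b,c,z^{(0)}$ are integral and that $\eta\in\mathcal I$ is a fraction in lowest terms. If some prime $q>K$ divides the numerator of $\eta$ and none of the $s_i^{(0)}$, then $\mu>0$ for every run with memory $K$.*

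The proof is given in Appendix B. Part (c) gives explicit rational step sizes that are not exceptional. For instance, take integral data with odd costs. Then plain PDHG from the origin has a strictly complementary limit for every step size $2/r<1/\|A\|$ with $r$ odd.

## 3 Crossover from the PDHG Limit

In this section $A$ has full row rank. We recall the pushes of Liu and Lu (2024, Algorithm 2).

A *primal push* draws a fresh random vector with a density and projects it onto $\ker A_B$, where $B$ is the support of $x$. It moves $x$ along this direction until a variable reaches zero, reversing the direction if no variable would. A *dual push* does the same for $y$ in $\ker A_D^\top$, where $D=\{i:s_i=0\}$. The pushes stop when both kernels are trivial. Each push solves one least squares problem.

**Proposition 7.** *Start the crossover at an optimal pair $(x,y)$. With probability one, the numbers of primal and dual pushes equal the dimensions of the smallest faces of $X^*$ and $Y^*$ containing $x$ and $y$. From a strictly complementary limit, the crossover therefore makes exactly*
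$$
\dim X^*+\dim Y^*
$$
*pushes, which is the maximum over all optimal pairs.*

The proof is given in Appendix C. Together with Theorem 6, it shows that the generic count is an invariant of the LP. The count is the same for plain PDHG, its two restarted variants, and an IPM.

## 4 Sparse Limits

### 4.1 The Role of the Assumptions

An optimal pair is a fixed point of $T$, so some condition on the start is necessary. The other qualifications in Theorem 6 are needed as well.

**Example 8.**

(i) *Exceptional step sizes exist.* Let $A=(1,1)$, $b=0$, $c=(1,4)$, $x^{(0)}=(0,2)$ and $y^{(0)}=0$. This start is admissible. With $\eta=1/2$, one step reaches the optimal pair $x=0$, $y=1$, where $x_1=s_1=0$.

(ii) *Bounded memory is needed.* Without restarts, the Halpern iteration converges to the fixed point nearest to its start, in a Hilbert norm for which the operator is nonexpansive (Wittmann, 1992). For PDHG this is the $M$-norm of Appendix A. On the LP of Example 2, the nearest point has $x=(1,0)$ whenever $x_1^{(0)}-x_2^{(0)}\ge1$, for every step size.

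(iii) *Positive entries can be small.* Let $A=(\varepsilon,1)$, $b=1$, $c=0$ and $z^{(0)}=0$. Every primal iterate is a multiple of $(\varepsilon,1)$, so $x_1^*=\varepsilon/(1+\varepsilon^2)$. The analytic center has $x_1=1/(2\varepsilon)$.

Part (iii) shows how a PDHG solution can look sparser than an IPM solution at a finite tolerance, although the exact supports agree.

### 4.2 Reflection

The reflected variant of restarted Halpern PDHG (Lu and Yang, 2024) uses $2T-I$ in the Halpern step. An epoch of length $L$ with anchor $a$ sets $u_1=a$ and computes
$$
z_\tau=T(u_\tau),\qquad u_{\tau+1}=\frac{\tau}{\tau+1}(2z_\tau-u_\tau)+\frac{1}{\tau+1}\,a. \tag{3}
$$
The next anchor is $z_L$. This scheme gives negative weights to earlier iterates, so it falls outside Definition 1. Both of our conclusions can fail for it.

**Theorem 9 (Reflection can select a vertex).** *There are a rational LP with $m=n=30$ and $\dim Y^*=3$, and a nonempty open set of pairs $(\eta,z^{(0)})$ with $\eta\|A\|<1$, for which scheme (3) with $L=21$ behaves as follows.*

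1. *It converges linearly to a primal-dual vertex that is not strictly complementary.*
2. *Three primal variables tend to zero. In the iterates $z_\tau$, each of them is zero infinitely often and positive infinitely often.*

The proof is given in Appendix D. The singular values of $A$ are chosen so that one epoch cancels every rotation exactly. The next anchor then consists only of what the projection has added. We arrange that the projection acts once per epoch, on three variables in turn, and that each action causes a smaller one in the next epoch.

## 5 Conclusions and Discussions

With or without averaging or Halpern restarts, PDHG generically converges to a point in the relative interior of the optimal face. Its projection leaves no additional zeros in the limit and saves no crossover pushes. Reflection can change this, and can also prevent finite identification.

Our results concern exact arithmetic and a fixed step size. They do not cover the continually adapted step sizes and primal weights of PDLP. The constants in Theorem 3 come from a compactness argument, so explicit bounds on the margin remain open. It is also open whether the behavior in Theorem 9 occurs under the adaptive restart rules used in solvers.

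## Appendix A. Proof of Theorem 3

The constants $C$ and $\beta\in(0,1)$ may change from line to line. Unless stated otherwise, they depend only on the LP, $K$, $\mathcal I$ and the bound on the starting points.

### A.1 Local models

A *model* is specified by disjoint sets $B,J\subseteq\{1,\dots,n\}$. It keeps only the columns in $B\cup J$, sets $b=c=0$, and projects only the coordinates in $J$. Within a model, $A$ denotes the retained matrix. There are finitely many models, and their operators $T$ are positively homogeneous.

Runs of a model are as in Definition 1, except that the initial *window* $z^{(1-K)},\dots,z^{(0)}$ may consist of any points with $x_J\ge0$. Thus a tail of a run is again a run.

Define $E$ by $E^\top z=x_J$, and put
$$
M=\begin{bmatrix}I&\eta A^\top\\ \eta A&I\end{bmatrix},\quad
S=\eta\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\quad
P=(M-S)^{-1}M=\begin{bmatrix}I&\eta A^\top\\-\eta A&I-2\eta^2AA^\top\end{bmatrix}.
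$$
The matrix $M$ is uniformly positive definite for $\eta\in\mathcal I$, the matrix $S$ is skew-symmetric, and $P$ is the spiral matrix of Liu and Lu.

Let $p(z)=x-\eta s$ be the input to the projection. In a step $z=T(u)$, the projection adds $w=\max\{-p(u)_J,0\}$, and
$$
M(z-u)=Sz+Ew+\eta(-c,b),\qquad x_J\ge0,\quad w\ge0,\quad x_J^\top w=0. \tag{4}
$$
This also holds for the LP itself, with $J=\{1,\dots,n\}$. At a fixed point, $w=\eta s_J$.

The first lemma is the usual error bound argument, adapted to memory $K$.

**Lemma 10.** *Every run of the LP converges to an optimal $z^*$, with $\|z^{(k)}-z^*\|\le C\beta^k$. Every run of a model converges to a fixed point $z^*$, with $\|z^{(k)}-z^*\|\le C\beta^k\max_{l\le0}\|z^{(l)}\|$.*

*Proof.* For a model, scale the initial window into the unit ball. Let $Z^*$ be the set of fixed points, and let $z=T(u)$. For $\bar z\in Z^*$, equation (4) gives
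$$
(z-\bar z)^\top M(z-u)=(x_J-\bar x_J)^\top(w-\bar w)\le0.
$$
Hence
$$
\|z-\bar z\|_M^2\le\|u-\bar z\|_M^2-\|z-u\|_M^2, \tag{5}
$$
and all runs stay in a bounded set.

The residual $r(z)=(x-\operatorname{Proj}(x-s),\,Ax-b)$ is piecewise affine, is independent of $\eta$, and vanishes exactly on $Z^*$. For such a map, $\operatorname{dist}(z,Z^*)\le C\|r(z)\|$ on bounded sets (Robinson, 1981). Extend $w$ by zeros outside $J$. Then $x=\operatorname{Proj}(x-w/\eta)$, and (4) gives $\|s-w/\eta\|+\|Ax-b\|\le C\|z-u\|$. Therefore $\operatorname{dist}_M(u,Z^*)\le C\|z-u\|_M$.

By (5), $T$ contracts the distance to $Z^*$ by a uniform factor. This distance is a convex function, so it decays geometrically along the run. Using (5) again, we get $\|z^{(k)}-u^{(k)}\|\le C\beta^k$.

Let $D_k$ be the diameter of the window ending at $k$. Each of the next $K$ iterates is within $C\beta^k$ of a convex combination of this window in which $z^{(k)}$ has weight at least $K^{-K}$. Thus
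$$
D_{k+K}\le(1-K^{-K})D_k+C\beta^k.
$$
It follows that $\|z^{(k+1)}-z^{(k)}\|\le D_k+C\beta^k$ decays geometrically. ∎

### A.2 Reduced runs

Fix a model. We remove the part of the spiral that the coordinates in $J$ do not see, as in Kalman's observability decomposition. Let
$$
V=\big\{(x,y):\ ((A^\top A)^tx)_J=((A^\top A)^tA^\top y)_J=0\ \text{ for all }t\ge0\big\}.
$$
The maps $(x,y)\mapsto(A^\top y,0)$ and $(x,y)\mapsto(0,Ax)$ preserve $V$ and are transposes of each other. So $M$ and $S$ preserve both $V$ and $V^\perp$. Moreover, $x_J$ and $s_J$ vanish on $V$, and the range of $E$ lies in $V^\perp$.

Since $T(u)=(M-S)^{-1}(Mu+Ew)$, the orthogonal projection of a run onto $V^\perp$ is a run with the same $x_J$, $s_J$ and $w$. We call a run in $V^\perp$ *reduced*.

Let $\nu$ be the dimension of $z$, and put
$$
\ell=\nu K,\qquad k_0=\ell K+2,\qquad F_k=\|x_J^{(k)}\|_1+\|w^{(k)}\|_1.
$$

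**Lemma 11.** *Every reduced run satisfies*
$$
\|z^{(k)}\|\le C\sum_{k-\ell<j\le k}F_j\qquad(k>\ell), \tag{6}
$$
$$
\|z^{(k-1)}\|\le C\|z^{(k)}\|\qquad(k\ge k_0). \tag{7}
$$

*Proof.* For a sequence $f$, write $(\Pi f)_k=\sum_l\pi_{kl}f_l$. Equation (4) says that $\Pi z=P^{-1}z-M^{-1}Ew$. Averaging it $t$ times gives
$$
(\Pi^{t+1}z)_k=P^{-1}(\Pi^tz)_k-M^{-1}E(\Pi^tw)_k\qquad(k>tK). \tag{8}
$$
By induction, $E^\top P^{-t}z^{(k)}$ is a linear combination of $(\Pi^tx_J)_k$ and the vectors $(\Pi^rw)_k$ with $r<t$. For $t<\nu$, it is therefore bounded by the right-hand side of (6). Since $\mathcal I$ is compact, (6) will follow if the subspace
$$
U=\{z:E^\top P^{-t}z=0\ \text{ for } 0\le t<\nu\}
$$
is contained in $V$ for each $\eta$.

By the Cayley–Hamilton theorem, $U$ is invariant under $P^{-1}$, and hence under $P$. Direct multiplication gives
$$
(P-I)^2=-\eta^2\operatorname{diag}(A^\top A,\,AA^\top)\,(2P-I).
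$$
This identity shows that $2P-I$ is invertible, and then that $\operatorname{diag}(A^\top A,AA^\top)$ preserves $U$. Hence $((A^\top A)^tx)_J=0$ for every $(x,y)\in U$ and every $t$. Applying this also to $P(x,y)\in U$, whose primal part is $x+\eta A^\top y$, gives $U\subseteq V$. This proves (6).

For (7), take the inner product of (8) with $E(\Pi^tw)_k$. The left-hand side is nonnegative, because $w\ge0$ and $x_J\ge0$. Since $M^{-1}$ is positive definite, we get $\|(\Pi^tw)_k\|\le C\|(\Pi^tz)_k\|$. Then (8) gives $\|(\Pi^{t+1}z)_k\|\le C\|(\Pi^tz)_k\|$.

Using nonnegativity and $\pi_{j,j-1}\ge1/K$, we obtain, for $t\le\ell$,
$$
F_{k-t}\le K^t(\Pi^tF)_k=K^t\big(\|E^\top(\Pi^tz)_k\|_1+\|(\Pi^tw)_k\|_1\big)\le C\|z^{(k)}\|.
$$
Now apply (6) at $k-1$. ∎

### A.3 A reduced run cannot decay to zero

**Lemma 12.** *A reduced run with $z^{(k_0)}\ne0$ has a nonzero limit.*

*Proof.* In this proof, constants may depend on the run. Suppose that the limit is zero. Lemma 10, (6) and (7) give
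$$
F_k\le C\beta^k,\qquad \sum_{k-\ell<j\le k}F_j\ \ge\ C^{-k}\qquad(k\ge k_0). \tag{9}
$$
We show that no rate of decay is consistent with both bounds.

*Step 1: path weights.* Regard $\Pi=(\pi_{kl})_{k,l\ge1}$ as a strictly lower triangular matrix. For $\rho\in(0,1)$, let
$$
G=\sum_{t\ge0}\rho^t\Pi^t,\qquad g_j=g_j(\rho)=G_{j1}.
$$
Thus $G_{kj}$ is the total weight of the decreasing paths from $k$ to $j$, where a step from $l$ to $l'$ has weight $\rho\pi_{ll'}$. In Steps 1 and 2, constants are uniform for $\rho$ in compact subsets of $(0,1)$.

Adding a unit step at either end of a path gives
$$
G_{k,j-1}\ge(\rho/K)\,G_{kj},\qquad g_{j+1}\ge(\rho/K)\,g_j. \tag{10}
$$
A path from $k$ to $1$ either visits $j$, or steps from some $l>j$ to some $l'<j$ with $l-l'\le K$. There are at most $K^2$ such pairs. By (10), each contributes at most $G_{kl}g_{l'}\le(K/\rho)^KG_{kj}g_j$. Hence
$$
g_k\le C\,G_{kj}\,g_j\qquad(1\le j\le k). \tag{11}
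$$

A path from $j$ to $1$ has between $(j-1)/K$ and $j-1$ steps. At $\rho=1$ the total weight of these paths lies in $[K^{-K},1]$. Indeed, this is clear for $j\le K$, and every later value is an average of earlier ones. Therefore, for $\rho<\rho'$,
$$
K^{-K}\rho^j\le g_j(\rho)\le\rho^{(j-1)/K},\qquad g_j(\rho)\ge(\rho/\rho')^j\,g_j(\rho'). \tag{12}
$$

*Step 2: positivity.* Equation (4) reads $M(I-\Pi)z=Sz+Ew+f$, where $f$ comes from the initial window and $f_k=0$ for $k>K$. Apply $G$, and use $G\Pi=(G-I)/\rho$. With $Z=(Gz)_k$ and $W=(Gw)_k$, we obtain
$$
(\rho^{-1}-1)MZ+SZ+EW=h,\qquad h=\rho^{-1}Mz^{(k)}-(Gf)_k.
$$
The weights are nonnegative, so $E^\top Z\ge0$ and $W\ge0$. Taking the inner product with $Z$ gives $(\rho^{-1}-1)\|Z\|_M^2\le Z^\top h$. Thus $\|Z\|\le C\|h\|$, and the equation then gives $\|W\|\le C\|h\|$. Consequently,
$$
\sum_{j\le k}G_{kj}F_j=\|E^\top Z\|_1+\|W\|_1\le C\Big(\|z^{(k)}\|+\sum_{l\le K}G_{kl}\Big).
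$$
Define $\Psi_k(\rho)=\sum_{j=1}^kF_j/g_j(\rho)$. Divide the last inequality by $g_k$. Using (11) on the left, and (6) and (10) on the right, we get
$$
\Psi_k\le C_1\big(1+\Psi_k-\Psi_{k-\ell}\big)\qquad(k\ge k_0). \tag{13}
$$

*Step 3: there is no critical rate.* The sum $\Psi_\infty(\rho)$ is nonincreasing in $\rho$. By (9) and (12), it is finite for $\rho$ near $1$ and infinite for $\rho$ near $0$. Let $\rho_*\in(0,1)$ be the threshold. Fix $C_1\ge1$ such that (13) holds in a neighborhood of $\rho_*$. Choose $\rho<\rho_*<\rho'$ in this neighborhood with
$$
(\rho'/\rho)^\ell<\lambda:=\big(1-\tfrac1{2C_1}\big)^{-1}.
$$
For all large $k$ we have $\Psi_k(\rho)\ge2C_1$, so (13) gives $\Psi_k(\rho)\ge\lambda\Psi_{k-\ell}(\rho)$. But (12) gives $\Psi_k(\rho)\le(\rho'/\rho)^k\Psi_\infty(\rho')$. These growth rates contradict each other. ∎

### A.4 Relative convergence

Write $\Delta_i^{(k)}$ for the left-hand side of (2), and put $\mu_i=x_i^*+s_i^*$.

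**Lemma 13.** *Every run of a model with $J\neq\emptyset$ satisfies*
$$
\max_{i\in J}\Delta_i^{(k)}\le C\beta^k\max_{i\in J}\mu_i\qquad\text{for } k\ge k_1:=k_0+K.
$$

*Proof.* We may assume that the run is reduced. We claim that $\|z^{(k_1)}\|\le C\|z^*\|$.

If not, there is a sequence of reduced runs with $\|z^{(k_1)}\|=1$ whose limits tend to zero. By (7), their windows ending at $k_1$ are bounded, and their norms $\|z^{(k_1+k_0)}\|$ are bounded away from zero. Consider their tails after $k_1$. Each weight has finitely many possible values. We can therefore pass to a subsequence along which the windows, the step sizes and each weight converge.

Since $T$ is continuous in the point and the step size, the tails converge termwise to a reduced run. Its $k_0$-th iterate is nonzero, and the uniform bound of Lemma 10 shows that it tends to zero. This contradicts Lemma 12 and proves the claim.

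Now apply Lemma 10 to the tail after $k_1$. With (7) and the claim, it gives $\|z^{(k)}-z^*\|\le C\beta^k\|z^*\|$. Letting $k\to\infty$ in (6) gives $\|z^*\|\le C\max_{i\in J}\mu_i$. ∎

*Proof of Theorem 3.* We first prove (2) for models and all $i\in J$, by induction on $|J|$. There is nothing to prove if $J$ is empty. If $\mu_i=0$ for all $i\in J$, Lemma 13 gives the result.

Otherwise, choose $i\in J$ with the largest $\mu_i$. Lemma 13 proves (2) for this index. The number $p(u^{(k)})_i$ is an average of the preceding $K$ values of $x_i-\eta s_i$, and its limit has absolute value at least $\min\{1,\eta\}\mu_i$. So it has the sign of its limit after a uniformly bounded time.

- If this sign is positive, the projection never acts on $i$ again. The tail is a run of the model $(B\cup\{i\},J\setminus\{i\})$.
- If it is negative, $x_i^{(k)}$ stays zero. After $K$ more steps, the tail with coordinate $i$ deleted is a run of the model $(B,J\setminus\{i\})$.

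In both cases the other $x_j$ and $s_j$ are unchanged, and the induction hypothesis proves (2) for them.

We now turn to the LP. By Lemma 10, the limits of its runs lie in a compact set of optimal pairs. For $\bar z$ in this set, let
$$
B=\{i:\bar x_i>0\},\qquad N=\{i:\bar s_i>0\},\qquad J=\{i:\bar x_i=\bar s_i=0\}.
$$
Choose a ball around $\bar z$ on which $p_B>0$ and $p_N<0$ for all $\eta\in\mathcal I$, and on which $x_i+s_i$ is bounded below by a positive constant for $i\notin J$. Finitely many of the concentric balls of half the radius cover the compact set.

By Lemma 10, after a uniformly bounded time the points $z^{(k)}$ and $u^{(k)}$ of each run stay in one of these finitely many balls. From then on $x_N^{(k)}=0$. After $K$ more steps, $z^{(k)}-\bar z$ with the coordinates in $N$ deleted is a run of the model $(B,J)$, with the same $x_J$ and $s_J$. This proves (2) for $i\in J$. For $i\notin J$, it follows from Lemma 10 and the lower bound on $\mu_i$. ∎

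## Appendix B. Proof of Theorem 6

*Proof.* By Theorem 3, every run under consideration satisfies
$$
|s_i^{(k_*)}|\le(1+C)(x_i^*+s_i^*). \tag{14}
$$
The *pattern* of a run records, for each of its first $k_*$ steps, the weights used and the coordinates that the projection sets to zero. There are finitely many patterns.

For a fixed pattern, replace each projection by the corresponding diagonal $0$–$1$ matrix. The resulting formulas for $z^{(1)},\dots,z^{(k_*)}$ are polynomial in $\eta$ and affine in $z^{(0)}$. They agree with every run that has this pattern. We may evaluate them at $\eta=0$, whether or not the pattern occurs for small step sizes.

(a) At $\eta=0$ the dual update is the identity. So the polynomial $s_i^{(k_*)}(\eta)$ has constant term $s_i^{(0)}$. If $x^{(0)}=0$, induction also gives
$$
x^{(k)}=O(\eta),\qquad y^{(k)}=y^{(0)}+\eta\,t_kb+O(\eta^2),
$$
where $t_k=0$ for $k\le0$ and $t_k=1+\sum_l\pi_{kl}t_l\ge1$ otherwise. In that case the linear coefficient of $s_i^{(k_*)}$ is $-t_{k_*}A_i^\top b$.

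For an admissible start, all these finitely many polynomials are therefore nonzero. Let $\mathcal E$ be the set of their roots in $\mathcal I$, and let $d\ge1$ bound their degrees. Factoring out these roots shows that, on $\mathcal I$, each polynomial has absolute value at least a positive multiple of $\min\{1,\operatorname{dist}(\eta,\mathcal E)\}^d$. Now use (14). For the last assertion, take the union of the sets $\mathcal E$ over all $K$ and over countably many intervals that cover $(0,1/\|A\|)$.

(b) For each pattern, the gradient of $s_i^{(k_*)}$ with respect to $y^{(0)}$ is a vector of polynomials in $\eta$. It equals $-A_i\ne0$ at $\eta=0$. Outside a finite set of step sizes, all these gradients are thus nonzero. By (14), $\mu\le\varepsilon$ then places $y^{(0)}$ in one of finitely many slabs of width $O(\varepsilon)$. Their union has probability $O(\varepsilon)$.

(c) All weights and iterates are rationals with denominators prime to $q$, and $\eta\equiv0\pmod q$. By induction, $y^{(k)}\equiv y^{(0)}\pmod q$. Hence $s_i^{(k_*)}\equiv s_i^{(0)}\not\equiv0\pmod q$, and (14) gives $\mu>0$. ∎

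## Appendix C. Proof of Proposition 7

*Proof.* Let $\mathcal F$ be the smallest face containing the current $x$, and let $d=\dim\mathcal F\ge1$. Then $x$ lies in the relative interior of $\mathcal F$. The push direction has a density on the direction space $\ker A_B$ of $\mathcal F$.

If $\mathcal F'$ is a face of $\mathcal F$ of dimension at most $d-2$, then $\mathcal F'-x$ spans a subspace of dimension at most $d-1$. There are finitely many such faces, so the line of the push misses all of them with probability one. The push therefore ends in the relative interior of a facet of $\mathcal F$, and lowers $d$ by exactly one.

The dual argument is the same. Full row rank ensures that the dual polyhedron contains no line, so each dual push meets a constraint. Finally, a strictly complementary pair lies in the relative interior of $X^*\times Y^*$. ∎

## Appendix D. Proof of Theorem 9

*Proof.* The index $i\in\{1,2,3\}$ is read modulo $3$, and $e_i$ is a unit vector of $\mathbb R^3$. Put $\theta_j=j\pi/21$ for $1\le j\le10$, and
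$$
(\sigma_1,\sigma_2,\sigma_3)=(12,6,3),\qquad (j_1,j_2,j_3)=(2,4,1).
$$
Modulo $21$, we have $\sigma_i\equiv2\sigma_{i+1}$ and $j_i\sigma_i\equiv3$, and each $j_i$ is invertible.

*Step 1: a response function.* Every odd function $\Omega$ from $\mathbb Z_{21}$ to the symmetric $3\times3$ matrices determines unique symmetric matrices $H_j$, and an even function $\Gamma$, through
$$
\Omega(t)=\sum_{j=1}^{10}H_j\cot\theta_j\,\sin(2\theta_jt),\qquad \Gamma(t)=\sum_{j=1}^{10}H_j\cos(2\theta_jt).
$$
These functions satisfy
$$
\Gamma(t)+\Gamma(t+1)=\Omega(t+1)-\Omega(t). \tag{15}
$$
Because $21$ is odd, (15) determines $\Gamma$ from $\Omega$.

For small $\delta>0$, choose the diagonal entries
$$
\Omega_{ii}(t)=\kappa_i\Big(3\sin(2\theta_{j_i}t)+2\sin(4\theta_{j_i}t)+\delta\sum_{j=1}^{10}\sin(2\theta_jt)\Big),
$$
where $\kappa_i>0$ makes $\Gamma_{ii}(0)=1$. All $(H_j)_{ii}$ are positive, so $|\Gamma_{ii}|\le1$. We fix $\delta$ so small that
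$$
\Omega_{ii}\text{ has its unique maximum at }\sigma_i,\qquad \Gamma_{ii}(\sigma_i)>0. \tag{16}
$$
It suffices to check (16) at $\delta=0$.

- At $\phi=2\pi r/21$ with $r=1,\dots,5$, the function $3\sin\phi+2\sin2\phi$ takes the values $2.01,\ 3.55,\ 4.30,\ 4.15,\ 3.29$, to two decimals. At the other residues it is below $3$. So its maximum is at $r=3\equiv j_i\sigma_i$.
- Since $\tan^2\theta_{j_i}<1/2$, we have $\tan(2\theta_{j_i})<4\tan\theta_{j_i}$. Hence $\Gamma_{ii}(\sigma_i)>\kappa_i\tan\theta_{j_i}\,\big(3\cos\frac{2\pi}7+8\cos\frac{4\pi}7\big)>0$.

For small $\varepsilon>0$, choose the off-diagonal entries $\Omega_{i,i+1}=\varepsilon\omega_i$, with the odd functions $\omega_i$ tabulated below. By (15), $\Gamma_{i,i+1}=\varepsilon\gamma_i$, with the even functions $\gamma_i$ in the same table.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
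| $\omega_1$ | 0 | 0 | 0 | 0 | 0 | 5 | 11 | 6 | −6 | −10 | −4 |
| $\gamma_1$ | 0 | 0 | 0 | 0 | 0 | 5 | 1 | −6 | −6 | 2 | 4 |
| $\omega_2$ | 0 | 0 | 0 | 11 | 7 | 0 | 10 | 6 | 0 | 0 | 0 |
| $\gamma_2$ | 0 | 0 | 0 | 11 | −15 | 8 | 2 | −6 | 0 | 0 | 0 |
| $\omega_3$ | 0 | 0 | 0 | 10 | 0 | 0 | 0 | 0 | 0 | −11 | −1 |
| $\gamma_3$ | 0 | 0 | 0 | 10 | −20 | 20 | −20 | 20 | −20 | 9 | 1 |

Recalling that $12\equiv-9$, we read off
$$
\begin{gathered}
\omega_i(\sigma_i)=10,\qquad \omega_i(\sigma_{i+1})=11,\qquad \omega_i\le7\text{ elsewhere},\\
\gamma_i(\sigma_i)>0,\qquad\gamma_i(\sigma_{i+1})>0.
\end{gathered} \tag{17}
$$
In particular, every entry of $\Gamma(\sigma_i)e_i$ is positive. Also $\sum_jH_j=\Gamma(0)=I$, and each $H_j$ is positive definite when $\varepsilon$ is small.

*Step 2: the matrix.* Stack $H_1^{1/2},\dots,H_{10}^{1/2}$ into a $30\times3$ matrix. Its columns are orthonormal, so they are the first three columns of an orthogonal matrix $Q$. This is the standard Naimark dilation. Set
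$$
A=\operatorname{diag}(\sin\theta_1\,I_3,\dots,\sin\theta_{10}\,I_3)\,Q,\qquad \eta=1.
$$
Then $A$ is invertible and $\|A\|<1$.

Consider the model of Appendix A with $J=\{1,2,3\}$ and all other columns in $B$. Put $R=2P-I$. The definition of $T$ gives
$$
T(u)=Pu+REw,\qquad w=\max\{-E^\top Pu,0\}.
$$
In the coordinates $(Qx,y)$, the matrix $R$ splits into $2\times2$ blocks with determinant $1$ and trace $2\cos2\theta_j$. Therefore
$$
R^{21}=I,\qquad \sum_{t=0}^{20}R^t=0.
$$
In each block, the upper left entry of $PR^t$ is $1$ at $t=0$ and $\cos2\theta_j$ at $t=1$. By the Cayley–Hamilton recurrence, it is $\cos(2\theta_jt)$ for all integers $t$. Hence $E^\top PR^tE=\Gamma(t)$.

*Step 3: one epoch.* Let $w_\tau$ be the amount added by the projection at step $\tau$ of (3). Unrolling (3) gives
$$
\tau u_\tau=\sum_{t=0}^{\tau-1}R^ta+2\sum_{\sigma=1}^{\tau-1}R^{\tau-\sigma}E\,(\sigma w_\sigma). \tag{18}
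$$
Take the anchor
$$
a_i=2PR^{-\sigma_i}Ee_i=(I+R)R^{-\sigma_i}Ee_i,
$$
which has $E^\top a_i=2\Gamma(\sigma_i)e_i>0$. By (15) and (18), the input $p_\tau=E^\top Pu_\tau$ to the projection satisfies
$$
\tau p_\tau=\big[\Omega(\sigma_i)-\Omega(\sigma_i-\tau)\big]e_i+2\sum_{\sigma<\tau}\Gamma(\tau-\sigma)\,(\sigma w_\sigma). \tag{19}
$$
For $1\le\tau\le20$, properties (16) and (17) describe the first term of (19).

- Its coordinate $i$ is at least a positive constant independent of $\varepsilon$.
- Its coordinate $i-1$ is at least $\varepsilon$.
- Its coordinate $i+1$ equals $-\varepsilon$ at $\tau=\sigma_{i+1}$, and is at least $3\varepsilon$ otherwise.

So the projection first acts at $\sigma=\sigma_{i+1}$, with $\sigma w_\sigma=\varepsilon e_{i+1}$. At later steps, this changes coordinate $i+1$ of (19) by at most $2\varepsilon$, and the other two coordinates by $O(\varepsilon^2)$. For small $\varepsilon$, all three remain positive through step $20$. At step $21$ the first term vanishes, and the second is $2\varepsilon\Gamma(\sigma_{i+1})e_{i+1}>0$.

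Thus exactly one projection input in the epoch is negative, and all others are positive. By (18), the next anchor is
$$
z_{21}=Pu_{21}=\frac{\varepsilon}{21}\,a_{i+1}.
$$
The norms $\|a_i\|$ are bounded above and away from zero, independently of $\varepsilon$. Fix $\varepsilon$ so small that each of these three epochs multiplies the norm of the anchor by less than $1/2$.

*Step 4: robustness.* All signs in Step 3 are strict. Choose a narrow closed cone $\mathcal K_i$ with $a_i$ in its interior, such that its nonzero anchors have $x_J>0$, produce the same signs, and are contracted by a factor below $1/2$. By (18) and $\sum_tR^t=0$, an epoch maps each of these anchors to a positive multiple of $a_{i+1}$. This image lies in the interior of $\mathcal K_{i+1}$.

The unit vectors of $\mathcal K_i$ form a compact set. Hence, for all nearby $A$ and $\eta$, an epoch still maps $\mathcal K_i\setminus\{0\}$ into $\mathcal K_{i+1}\setminus\{0\}$, with the same signs and a contraction factor below $1/2$. In particular, we may take $A$ rational and invertible, and let $\eta$ range over an open interval.

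*Step 5: the LP.* Let $\bar x=(0,0,0,1,\dots,1)$, $b=A\bar x$ and $c=0$. Then $X^*=\{\bar x\}$, and
$$
Y^*=\{y:\ A_i^\top y\le0\ \text{ for } i\le3,\quad A_i^\top y=0\ \text{ for } i>3\}
$$
is a three-dimensional cone with vertex $0$. Near $(\bar x,0)$, the PDHG operator of this LP is a translate of the operator of the model.

Start at $(\bar x,0)+a$, where $a$ is any sufficiently small interior point of $\mathcal K_1$. The iterates stay near $(\bar x,0)$ and converge linearly to it. At this limit, $x_i=s_i=0$ for $i\le3$. Each of these three variables is zero once in every three epochs and positive at all other steps. ∎
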